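# The Smoothed Turnbull Estimator: Linear Representation and Asymptotically Optimal Bandwidth Selection under Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime is known only to lie between two of a random number of inspections, and its density is estimated by smoothing the nonparametric maximum likelihood estimator. The density is assumed bounded away from zero and infinity on the inspection window. The inspections are independent of the lifetime, and their unknown law has positive intensity and mildly regular densities. They may be arbitrarily close together. Integrals of the maximum likelihood estimator are shown to be sample means up to $O(n^{-2/3}\log^5 n)$, uniformly over the unit ball of functions of bounded variation. For smooth kernels, in the interior of the window, this gives asymptotic normality of the smoothed estimators and an explicit formula for the integrated squared error. A half-sample cross-validation rule, which uses no estimate of the inspection law, is proved asymptotically optimal provided the density is not locally affine throughout the region where error is measured.

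*Key words and phrases.* Interval censoring, Turnbull estimator, density estimation, optimal bandwidth, cross-validation.

## 1. Introduction

For right-censored samples, Marron and Padgett (1987) answered two basic questions about kernel density estimation. They described the integrated squared error (ISE), and they proved that least-squares cross-validation is asymptotically optimal, as Hall (1983) and Stone (1984) had done for complete samples. Their argument uses the explicit weight that the product-limit estimator gives to each observed failure.

In many follow-up studies no failure is seen when it occurs. Each subject is inspected from time to time, and only the interval containing the failure is recorded. The product-limit estimator is then replaced by the maximum likelihood estimator of Turnbull (1976). In general this has no closed form, and its atoms do not belong to individual observations. Neither the linear approximation nor the leave-one-out criterion of the right-censored case is available.

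With one inspection per subject (current status data), Groeneboom, Jongbloed and Witte (2010) proved pointwise normality of the smoothed estimator under smoothness conditions. With two inspections, Geskus and Groeneboom (1996, 1997, 1999) proved efficiency for a fixed smooth functional. Groeneboom (1996) developed the local theory in the *separated* case, where the gap between the inspections is bounded below. For a random number of inspections, Schick and Yu (2000) proved consistency.

A kernel estimator involves functionals that become singular as the bandwidth shrinks. Already for two inspections its normal limit has been a conjecture; see Groeneboom and Ketelaars (2011) and Groeneboom and Jongbloed (2014). Groeneboom (2014) proved such a limit, in the separated case, for a different estimator that smooths the likelihood first.

Bandwidths have been chosen by the bootstrap [Groeneboom, Jongbloed and Witte (2010), Sen and Xu (2015), Groeneboom and Hendrickx (2017)], by a reference density [van Es and Graafland (2017)] and by likelihood cross-validation [Braun, Duchesne and Stafford (2005)]. I know of no optimality theorem of the Marron–Padgett type for any of these rules, even with one inspection.

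This paper treats a random number of inspections, with no separation and no derivatives of the lifetime density. Section 2 gives the estimators and the conditions. Section 3 contains a uniform linear representation of Turnbull's estimator, the resulting formula for the ISE, and the normal limits. In Section 4 a cross-validation criterion is introduced and shown to be asymptotically optimal. Proofs are in Section 5.

## 2. The estimators

Let the lifetime $X$ have distribution function $F$. The inspection times $U_1<\dots<U_N$ lie in $[0,1]$ and are independent of $X$, and $N\ge1$ may be random. Put $U_0=-\infty$ and $U_{N+1}=\infty$. One observes the pair $(L,R)=(U_{j-1},U_j)$ for which $U_{j-1}<X\le U_j$. Let $P$ be its law and $P_n$ the empirical measure of $n$ independent copies.

Write $\nabla a=a(R)-a(L)$. Distribution functions take the values $0$ and $1$ at $-\infty$ and $\infty$, and other functions on $[0,1]$ are extended by zero. Let $\mu(A)$ be the expected number of pairs $(U_{j-1},U_j)$ in $A$. Then $dP=\nabla F\,d\mu$.

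Assume that $\mu$ has density $g_0$ on $\{-\infty\}\times[0,1]$, density $g_1$ on $[0,1]\times\{\infty\}$ and density $m(s,t)$ on $0\le s<t\le1$. Thus $g_0$ and $g_1$ are the densities of the first and last inspections. Extend $m$ symmetrically. The following conditions are assumed throughout.

**(A1)** On $[0,1]$, $F$ has a density $f$ bounded away from $0$ and $\infty$. The values $F(0)=0$ and $F(1)=1$ are allowed but not required.

**(A2)** The functions $g_0,g_1,m$ are bounded, and $m$ is Lipschitz on a band $\{|s-t|\le r_0\}$, $r_0>0$. For some nondecreasing function $W$ on $[0,1]$,
$$|g_0(t)-g_0(t')|+|g_1(t)-g_1(t')|+\int_0^1|m(s,t)-m(s,t')|\,ds\le|W(t)-W(t')|.$$

**(A3)** The inspection intensity $g(t)=g_0(t)+\int_0^tm(s,t)\,ds$ is bounded away from $0$.

Examples are current status data ($m=0$) with an inspection density of bounded variation that is bounded below, two uniform inspections, the same conditioned on a gap of at least $r<1/2$, and Poisson inspections conditioned on $N\ge1$. Exactly observed failures and atoms in the inspection law are not covered.

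By telescoping, every bounded $a$ that vanishes at $\pm\infty$ satisfies
$$\int\nabla a\,d\mu=0.\tag{2.1}$$
Equivalently, $g(t)=g_1(t)+\int_t^1m(s,t)\,ds$ for almost every $t$.

Turnbull's estimator $\hat F_n$ maximizes $P_n\log\nabla G$ over nondecreasing $G:[0,1]\to[0,1]$. Any measurable choice of a right-continuous maximizer may be used. With $K_h(x)=h^{-1}K(x/h)$, the smoothed estimators are
$$f_{n,h}(x)=\int K_h(x-t)\,d\hat F_n(t),\qquad F_{n,h}(x)=\int K_h(x-t)\hat F_n(t)\,dt .$$
The kernel $K$ is a symmetric $C^2$ probability density supported in $[-1,1]$, and $K''$ is absolutely continuous with a derivative of bounded variation. The triweight kernel qualifies.

Error is measured by
$$\mathrm{ISE}(h)=\int(f_{n,h}-f)^2w,$$
where $w\ge0$ is a nonzero $C^2$ function with compact support in $(0,1)$. Put
$$\ell=\log n,\qquad \eta=n^{-1/3}\ell^2,\qquad H_n=[\,n^{-1/3}\ell^{14},\ \ell^{-5}\,].$$
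For each $\varepsilon>0$ and large $n$, $H_n$ contains $[n^{-1/3+\varepsilon},n^{-\varepsilon}]$. The powers of $\ell$ have not been optimized. The norm $\|\varphi\|_{BV}$ is the supremum of $|\varphi|$ plus its total variation $\mathrm{TV}(\varphi)$ on $[0,1]$.

## 3. Asymptotic representation

The linear term is built from the score $\nabla b/\nabla F$ of a perturbation $b$ of $F$, modified on very short intervals. Let
$$k(x)=\begin{cases}1/|x|,&|x|\ge\eta,\\ (2\eta-|x|)/\eta^2,&|x|<\eta,\end{cases}\qquad \chi(x)=|x|k(x)=1-(1-|x|/\eta)_+^2 .$$
Put $q=F(1-F)$. For bounded $\xi$ on $[0,1]$, set $b=q\xi$ and
$$\sigma_\xi(L,R)=\begin{cases}\{1-F(R)\}\xi(R),&L=-\infty,\\ -F(L)\xi(L),&R=\infty,\\ k(\nabla F)\,\nabla b,&\text{otherwise.}\end{cases}$$
For bounded $a$ vanishing at $\pm\infty$,
$$\int\sigma_\xi\nabla a\,d\mu=\int_0^1a\,\mathcal A\xi\,dt,\tag{3.1}$$
where
$$\mathcal A\xi(t)=\{g_0(1-F)+g_1F\}(t)\,\xi(t)+\int_0^1m(s,t)\,k(F(t)-F(s))\{b(t)-b(s)\}\,ds .$$

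Lemma 1 below shows that, for large $n$ and $\varphi$ of bounded variation, the equation $\mathcal A\xi=\varphi$ a.e. has an essentially unique solution $\xi_\varphi$ of bounded variation. Take the version that is right-continuous, and continuous at $1$. Define $\theta_\varphi=\sigma_{\xi_\varphi}$. This function depends on $n$ through $\eta$, but it is nonrandom and linear in $\varphi$. Apart from the modification at scale $\eta$, the equation and the factor $q$ are those of Geskus and Groeneboom (1996, 1999).

**THEOREM 3.1.** *Under (A1)–(A3) there is a constant $C$ such that, almost surely for all large $n$,*
$$\sup_{\eta\le t\le1-\eta}|\hat F_n(t)-F(t)|\le Cn^{-1/3}\log^2n\tag{3.2}$$
*and, simultaneously for all $\varphi$ of bounded variation,*
$$\left|\int_0^1\varphi\,(\hat F_n-F)\,dt-(P_n-P)\theta_\varphi\right|\le Cn^{-2/3}(\log n)^5\,\|\varphi\|_{BV}.\tag{3.3}$$

The order $n^{-2/3}$ is familiar from Kiefer–Wolfowitz theorems for estimators given by an explicit concave majorant [Durot and Lopuhaä (2014)]. No such explicit description is used here.

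The variances of the smoothed estimators are governed by
$$I_h(x)=\frac{g_0(x)}{F(x)}+\frac{g_1(x)}{1-F(x)}+\int_{s\in[0,1],\,|s-x|>h}\frac{m(s,x)}{|F(s)-F(x)|}\,ds .$$
With $\beta_h=K_h*f-f$, define
$$V(h)=\frac{\int(K')^2}{nh^3}\int\frac{w}{I_h},\qquad B(h)=\int\beta_h^2w,\qquad M(h)=V(h)+B(h).$$

**THEOREM 3.2.** *Under the conditions of Section 2,*
$$\sup_{h\in H_n}\left|\frac{\mathrm{ISE}(h)}{M(h)}-1\right|\to0\quad a.s.$$

**THEOREM 3.3.** *Under the conditions of Section 2, let $x\in(0,1)$ be a continuity point of $W$ and let $h=h_n\in H_n$ be nonrandom. Then, in distribution,*
$$\{nhI_h(x)\}^{1/2}\{F_{n,h}(x)-K_h*F(x)\}\to N\Big(0,\int K^2\Big),$$
$$\{nh^3I_h(x)\}^{1/2}\{f_{n,h}(x)-K_h*f(x)\}\to N\Big(0,\int (K')^2\Big).$$

**REMARK 3.1.** For current status data, $I_h=g/\{F(1-F)\}$. In the separated case $I_h$ does not depend on $h$ once $h$ is small, and Theorem 3.3 gives the conjectured normal limit under the present conditions. If $m(x,x)>0$ and $f$ is continuous at $x$, then
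$$I_h(x)\sim\frac{2m(x,x)}{f(x)}\log\frac1h .$$
In that case the first-order variance depends on the inspection law only through the frequency of nearly coincident inspections.

**REMARK 3.2.** If $f$ has Hölder smoothness $s\le2$, then $B(h)\le Ch^{2s}$ and $\inf_{H_n}M=O(n^{-2s/(2s+3)})$. If also $m(x,x)>0$ on the support of $w$, this becomes $O((n\log n)^{-2s/(2s+3)})$.

No estimator improves on the latter rate uniformly over a Hölder neighborhood of $f$. Indeed, add to $F$ a smooth bump $a$ of width $h$ and height $ch^{s+1}$. This moves $P$ by the chi-squared distance $\int(\nabla a)^2/\nabla F\,d\mu\le Ch^{2s+3}\log(1/h)$. Assouad's lemma, applied to order $1/h$ disjoint bumps, gives risk at least $ch^{2s}$ when this distance is a small multiple of $1/n$.

## 4. Automatic bandwidth selection

The unknown part of the ISE that varies with $h$ is $\int f_{n,h}fw$. Marron and Padgett estimate it, in effect, by integrating $K_h(x-y)w(x)$ against two copies of the product-limit estimator and deleting the diagonal. Here the two copies are made independent instead.

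Let $\hat F_1$ and $\hat F_2$ be Turnbull's estimators from the first $\lfloor n/2\rfloor$ odd-numbered and even-numbered observations. Let $\hat f_{1,h}$ and $\hat f_{2,h}$ be the corresponding density estimators, and let $\bar f_h$ be their average. Define
$$\mathrm{CV}(h)=\int\bar f_h^{\,2}w-\int\hat f_{1,h}\,w\,d\hat F_2-\int\hat f_{2,h}\,w\,d\hat F_1 ,$$
and let $\hat h$ minimize CV over $H_n$. This bandwidth is used, without rescaling, in the full-sample estimator $f_{n,h}$.

**THEOREM 4.1.** *Assume the conditions of Section 2. Suppose that there is an open interval on which $w>0$ and $f$ is not almost everywhere equal to an affine function. Then*
$$\frac{\mathrm{ISE}(\hat h)}{\inf_{h\in H_n}\mathrm{ISE}(h)}\to1\quad a.s.\tag{4.1}$$
*If $f$ is also Hölder continuous of some positive order on $[0,1]$, then there is $h_0>0$ such that (4.1) holds with the infimum over all $0<h\le h_0$.*

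**REMARK 4.1.** The criterion requires two runs of Turnbull's algorithm. It involves no pilot bandwidth, no estimate of $g_0$, $g_1$ or $m$, and no integral equation. The user need not know the smoothness of $f$ or whether the logarithm of Remark 3.1 is present.

**REMARK 4.2.** The proof also gives (4.1) when the minimization and the infimum are both over a closed subinterval of $H_n$, such as $[n^{-1/3+\varepsilon},n^{-\varepsilon}]$. For $f\in C^2$, the extra condition on $f$ is the usual one, $\int(f'')^2w>0$.

## 5. Proofs of theorems

Positive constants $c,C$ do not depend on $n$. "Eventually" means almost surely for all large $n$. Write $\hat F=\hat F_n$, $u=\hat F-F$ and $\rho=\eta^2\ell=n^{-2/3}\ell^5$. A rectangle is a product of two intervals of the extended line.

For nonrandom bounded functions $z=z_n(L,R)$, eventually all rectangles $A$ satisfy
$$|(P_n-P)(z1_A)|\le C\{P(z^21_A)\,\ell/n\}^{1/2}+C\|z\|_\infty\,\ell/n.\tag{5.1}$$
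To see this, treat the positive and negative parts of $z$ separately. Bracket $A$ between rectangles whose finite endpoints lie on a grid of mesh $1/n$; the brackets differ by probability $O(1/n)$. Then apply Bernstein's inequality to the $O(n^4)$ grid rectangles and use the Borel–Cantelli lemma.

The sum of the subdensities of $L$ and $R$ on $[0,1]$ is
$$p(t)=g_0(t)F(t)+g_1(t)\{1-F(t)\}+\int_0^1m(s,t)|F(t)-F(s)|\,ds .$$
It satisfies $c\le p\le C$ a.e. For $t\ge1/2$ the lower bound follows from (A3), the bound $F(t)\ge c$ and the boundedness of $m$. For $t<1/2$, use the second expression for $g$. By (5.1), the measure $\pi_n(J)=P_n(L\in J)+P_n(R\in J)$ therefore eventually satisfies
$$c|J|-C\ell/n\le\pi_n(J)\le C(|J|+\ell/n)\tag{5.2}$$
for all intervals $J\subset[0,1]$.

**PROOF OF THEOREM 3.1.** The first lemma concerns the integral equation. Write $\mathcal G\varphi=q\xi_\varphi$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$.

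**LEMMA 1.** *For large $n$, the equation $\mathcal A\xi=\varphi$ has a unique solution in $L^\infty$ for each $\varphi\in L^\infty$. The operator $\mathcal G$ is symmetric and $0\le\langle\varphi,\mathcal G\varphi\rangle\le C\|\varphi\|_2^2$. If $\varphi$ has bounded variation, then*
$$\|\xi_\varphi\|_{BV}\le C\|\varphi\|_{BV},\qquad|\theta_\varphi|\le C\|\varphi\|_\infty/\eta,\qquad P\theta_\varphi^2\le C\|\varphi\|_2^2,$$
$$|\operatorname{var}\theta_\varphi-\langle\varphi,\mathcal G\varphi\rangle|\le C\eta\|\varphi\|_{BV}^2 .$$

The second lemma locates $\hat F$.

**LEMMA 2.** *Eventually $|u|\le C\eta$ on $[\eta,1-\eta]$, and $\int_J|u|\le C\eta(|J|+\eta)$ for every interval $J\subset[0,1]$.*

The third concerns the signed measure
$$\Lambda_n=P_n-\nabla\hat F\cdot\mu=(P_n-P)-\nabla u\cdot\mu .$$

**LEMMA 3.** *Eventually $|\Lambda_n\sigma_\xi|\le C\rho\|\xi\|_{BV}$ for all right-continuous $\xi$ of bounded variation.*

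Lemma 2 contains (3.2). By (3.1), $\Lambda_n\theta_\varphi=(P_n-P)\theta_\varphi-\int\varphi u$. Hence Lemmas 1 and 3 give (3.3). □

**PROOF OF LEMMA 1.** In this proof the argument of $k$, $\chi$ and related kernels is $F(t)-F(s)$. Since $b(t)-b(s)=q(s)\{\xi(t)-\xi(s)\}+\xi(t)\{q(t)-q(s)\}$,
$$\mathcal A\xi(t)=p_n(t)\xi(t)+\int m(s,t)q(s)\,k\,\{\xi(t)-\xi(s)\}\,ds,\tag{5.3}$$
where
$$p_n(t)=\{g_0(1-F)+g_1F\}(t)+\int m(s,t)\operatorname{sgn}(t-s)\,\chi\,\{1-F(t)-F(s)\}\,ds .$$

Replacing $\chi$ by $1$ changes $p_n$ by $O(\eta)$. The result equals $p$ a.e., because
$$\int m(s,t)\operatorname{sgn}(t-s)\,ds=g_1(t)-g_0(t),\qquad 1-F(t)-F(s)=\{1-2F(t)\}+\{F(t)-F(s)\}.$$
So $p_n\ge c$ a.e. Also $\|p_n\|_{BV}\le C$, by (A2) and the fact that $\operatorname{sgn}(t-s)\chi$ is bounded and monotone in $t$.

Let $\Pi(t,s)=m(s,t)q(s)k$, a bounded nonnegative kernel. The map
$$\xi\mapsto\frac{\varphi+\int\Pi(\cdot,s)\xi(s)\,ds}{p_n+\int\Pi(\cdot,s)\,ds}$$
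is a contraction of $L^\infty$ and preserves the ball of radius $\|\varphi\|_\infty/c$. This gives existence, uniqueness and $\|\xi_\varphi\|_\infty\le C\|\varphi\|_\infty$.

By (5.3), the form $\int q\xi_1\mathcal A\xi_2$ is symmetric, and
$$\langle\varphi,\mathcal G\varphi\rangle=\int qp_n\xi_\varphi^2+\tfrac12\iint m\,q(s)q(t)\,k\,\{\xi_\varphi(t)-\xi_\varphi(s)\}^2\,ds\,dt\ge c\int q\xi_\varphi^2 .$$
The Cauchy–Schwarz inequality now gives $\langle\varphi,\mathcal G\varphi\rangle\le C\|\varphi\|_2^2$.

*The variation bound.* Fix a small $r>0$. For $\eta<r$, split $k=k_0+k_1$, where $k_1(x)=1/\max(|x|,r)$ and $k_0=(k-1/r)_+$. Then $\xi=\xi_\varphi$ solves $a\xi+\mathcal L\xi=\psi$, with
$$a=p_n+\int mq(s)k_1\,ds,\qquad\psi=\varphi+\int mq(s)k_1\xi(s)\,ds,$$
$$\mathcal L\xi(t)=\int mq(s)k_0\{\xi(t)-\xi(s)\}\,ds .$$
Here $a\ge c$ a.e., $\|a\|_{BV}\le C_r$ and $\|\psi\|_{BV}\le C_r\|\varphi\|_{BV}$. The kernel $k_0$ vanishes unless $|t-s|\le Cr$, and for small $r$ the function $m$ is Lipschitz there.

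Regard $a$ and $\psi$ as given, and suppose first that they are Lipschitz. The fixed-point form of the equation shows that its unique solution $\xi$ is Lipschitz. For almost every $t$,
$$(\mathcal L\xi)'(t)=\xi'(t)\int mq(s)k_0\,ds+\int\{f(t)\,m\,k_0'+(\partial_tm)k_0\}\,q(s)\{\xi(t)-\xi(s)\}\,ds .$$
Let $\Xi(t)=\int_0^t|\xi'|$. Since $k_0$ is even and nonincreasing on $(0,\infty)$,
$$k_0'\,\{\Xi(t)-\Xi(s)\}\le-|k_0'|\,|\xi(t)-\xi(s)| .$$
Comparing the derivative formulas for $\xi$ and $\Xi$ gives an inequality of Kato type,
$$\operatorname{sgn}(\xi')\,(\mathcal L\xi)'\ge(\mathcal L\Xi)'-C\int k_0\,|\Xi(t)-\Xi(s)|\,ds .$$

Integrate over $t$. Because $\Xi$ is nondecreasing, $\mathcal L\Xi(1)\ge0\ge\mathcal L\Xi(0)$. Because $k_0\le C|t-s|^{-1}1\{|t-s|\le Cr\}$, the last term integrates to at most $Cr\|\xi'\|_1$, with $C$ independent of $r$. Differentiating $a\xi+\mathcal L\xi=\psi$ and multiplying by $\operatorname{sgn}\xi'$ therefore yields
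$$(c-Cr)\|\xi'\|_1\le\mathrm{TV}(\psi)+\mathrm{TV}(a)\|\psi\|_\infty/c .$$
Choose $r$ so that $Cr\le c/2$.

For general $a$ and $\psi$, mollify them without increasing their norms or decreasing the lower bound on $a$. By Helly's theorem, a subsequence of the solutions converges pointwise to a function with the same variation bound. The limit solves the original equation a.e., so it is a version of $\xi_\varphi$.

*The moments.* The bound on $|\theta_\varphi|$ follows from $k\le2/\eta$. With $b=\mathcal G\varphi$, (2.1) and (3.1) give
$$P\theta_\varphi=-\iint_{s<t}m(1-\chi)\nabla b,\qquad P\theta_\varphi^2=\langle\varphi,\mathcal G\varphi\rangle-\iint_{s<t}m(1-\chi)k(\nabla b)^2 .$$
The factor $1-\chi$ vanishes unless $t-s\le C\eta$, and the integral of $|\nabla b|$ over that set is at most $C\eta^2\,\mathrm{TV}(b)$. The remaining assertions follow. □

**PROOF OF LEMMA 2.** The proof applies the truncation method of De Giorgi and Stampacchia [see Stampacchia (1965)] to the likelihood.

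Let $\delta=1/\lceil n^{1/3}/\ell\rceil$, so that $\delta\ell\le\eta$ and, for large $n$, $\ell^2/n\le\delta^3$. Partition $[0,1]$ into cells of length $\delta$. Put
$$T(y)=\log\frac{1+y}{2-y},\qquad\lambda=T(\hat F)-T(F).$$
Note that $4/3\le T'\le3/2$ on $[0,1]$ and that $\lambda(t)+Ct$ is nondecreasing. For $a\ge2\delta$, define
$$v=\min\{(\lambda-a)_+,\delta\}.$$
Where $v>0$ one has $u\ge2a/3\ge\delta$. Let $D(a)$ be the number of cells on which $\lambda>a$ somewhere. The main step is to show that eventually, for all $a\ge2\delta$,
$$\int uv\,d\pi_n\le CD(a)\delta^3.\tag{5.4}$$

For $0\le\varepsilon\le1$, the expression $T(\hat F)-\varepsilon v$ is nondecreasing in each of $\hat F$ and $F$, and it lies between $T(\hat F)$ and $T(F)$. Hence $T^{-1}(T(\hat F)-\varepsilon v)$ is an admissible competitor to $\hat F$. Differentiating the log likelihood at $\varepsilon=0$ gives
$$P_n\frac{\nabla\{(1+\hat F)(2-\hat F)v\}}{\nabla\hat F}\ge0 .$$
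Whenever $\nabla G>0$, direct calculation gives
$$\frac{\nabla\{(1+G)(2-G)v\}}{\nabla G}=\Gamma_G\nabla v+\sum_{t\in\{L,R\}}v(t)\{\tfrac12-G(t)\},$$
where
$$\Gamma_G=\frac{4+G(L)+G(R)-2G(L)G(R)}{2\nabla G}=\frac32\coth\frac{\nabla T(G)}2 .$$
For $G=F$ the left side of this identity has $P$-mean zero, by (2.1). Subtracting,
$$\int uv\,d\pi_n\le P_n(\Gamma_{\hat F}\nabla v)-P(\Gamma_F\nabla v)+(P_n-P)\sum_{t\in\{L,R\}}v(t)\{\tfrac12-F(t)\}.\tag{5.5}$$

On each cell, $0\le v\le\delta$ and $v(t)+Ct$ is nondecreasing, so $v$ has variation at most $C\delta$ there. Split its level sets within each cell into intervals and use the coarea formula. This gives
$$v=\int1_J\,\nu(dJ),$$
where $\nu$ is a positive measure of mass at most $CD(a)\delta$, and each $J$ is an interval contained in one cell and in $\{v>0\}$. By (5.1), each $J$ contributes at most $C\delta^2$ to the last term of (5.5). The other two terms are split into four cases.

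(i) *$\delta<R-L<\infty$.* Since $v$ is a nondecreasing function of $\lambda$ and $\coth$ is decreasing, $\Gamma_{\hat F}\nabla v\le\Gamma_F\nabla v$. The function $z=\Gamma_F1\{\delta<R-L<\infty\}$ is at most $C/\delta$. Moreover $P(z^2;L\in J)+P(z^2;R\in J)\le C\delta\ell$. By (5.1), each $J$ contributes at most $C\delta^2$.

(ii) *$R-L\le\delta$.* If $\nabla v>0$, then $\nabla v\le\nabla\lambda\le\nabla T(\hat F)$. Hence $\Gamma_{\hat F}\nabla v\le C1\{v(R)>0\}$. By (5.1), the $P_n$-probability that $R-L\le\delta$ and $R$ lies in a given cell is at most $C\delta^3$. Also $P(\Gamma_F|\nabla v|;R-L\le\delta)\le C\delta\int v$. The total contribution is at most $CD(a)\delta^3$.

(iii) *$L=-\infty$.* Here $\Gamma_G=2/G(R)+1/2$, and the constant $1/2$ is treated like the last term of (5.5). Where $v(R)>0$ one has $1/\hat F(R)\le z$, with $z=1\{L=-\infty\}/\{F(R)+\delta\}$. By (5.1) and the inequality of arithmetic and geometric means,
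$$P_n(z;R\in J)\le P(z+\delta z^2;R\in J)+\frac{C\ell}{n\delta}\le\int_Jg_0+C\delta^2 .$$
Since $\int_Jg_0=P(1/F(R);L=-\infty,R\in J)$, each $J$ contributes at most $C\delta^2$.

(iv) *$R=\infty$.* Here $\Gamma_G=2/\{1-G(L)\}+1/2$ and $\nabla v=-v(L)$. Write $S=1-F(L)$ and $z=(1/S+\delta/S^2)1\{S\ge\delta,R=\infty\}$. At an observation with $v(L)>0$ one has $0<1-\hat F(L)\le S-\delta$, so $1/\{1-\hat F(L)\}\ge z$. Also $z\le2/S$, and $1-F\ge\delta$ on $J$. Thus
$$P_n(z;L\in J)\ge P(z-\delta z^2/4;L\in J)-\frac{C\ell}{n\delta}\ge\int_Jg_1-C\delta^2 .$$
Again each $J$ contributes at most $C\delta^2$. This proves (5.4).

Now let $D'(a)$ be the count $D(a)$ with the last cell omitted. For a suitable $C_1$, if $\lambda>a+C_1\delta$ somewhere in a cell, then $v=\delta$ throughout the next cell. By (5.2) and (5.4),
$$c\,a\,\delta^2D'(a+C_1\delta)\le C\delta^3\{D'(a)+1\}.$$
So $D'(a+C_1\delta)\le\{D'(a)+1\}/3$ for all $a\ge C_2\delta$. Starting from $D'\le n$ and iterating $\lceil\ell\rceil+1$ times gives $D'(a^*)<1$ for some $a^*\le C\eta$. Therefore $u\le C\eta$ outside the last cell $J^*$.

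At $a=a^*$, (5.4) and (5.2) give $\int_{J^*}u_+\,d\pi_n\le C\eta^2$. On $J^*$, the monotone function $(\hat F-F(1))_+$ lies between $u_+-C\delta$ and $u_+$. Applying (5.2) to its level sets gives $\int_{J^*}u_+\,dt\le C\eta^2$.

Reversing time gives the corresponding bounds for $-u$, with the first cell in place of the last. □

**PROOF OF LEMMA 3.** By linearity and the Stieltjes representation of $\xi$, it suffices to treat $\xi=1\{F\ge z\}$, uniformly in $z\in[0,1]$.

For a nondecreasing $G$, put $x=G(L)$, $y=G(R)$ and
$$S_z[G]=\begin{cases}(1-y)1\{y\ge z\},&L=-\infty,\\ -x1\{x\ge z\},&R=\infty,\\ (1-x-y)1\{y\ge z\}+x(1-x)k(y-x)1\{x<z\le y\},&\text{otherwise.}\end{cases}$$
Then $|\sigma_\xi-S_z[F]|\le1\{R-L\le C\eta\}$. By (5.1) and Lemma 2, this set has mass $O(\eta^2)$ under each of $P_n$, $P$ and $|\nabla u|\cdot\mu$. It therefore suffices to prove
$$\left|\frac1\eta\int_z^{z+\eta}\Lambda_nS_{z'}[\hat F]\,dz'\right|\le C\eta^2\tag{5.6}$$
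and
$$|\Lambda_n(S_{z'}[\hat F]-S_z[F])|\le C\rho\qquad\text{for }z\le z'\le z+\eta.\tag{5.7}$$

*Proof of (5.6).* As in Huang and Wellner (1995), perturb $\hat F$ by a function of itself. Let $\psi(y)=y(1-y)1\{y\ge z'\}$. For small $\varepsilon$ of either sign, $\hat F+\varepsilon\psi(\hat F)$ is nondecreasing and $[0,1]$-valued on the finite set of observed endpoints. Hence $P_n\{\nabla\psi(\hat F)/\nabla\hat F\}=0$. Also $\int\nabla\psi(\hat F)\,d\mu=0$ by (2.1).

With $G=\hat F$,
$$S_{z'}[\hat F]\,\nabla\hat F=\nabla\psi(\hat F)-E_{z'},\qquad E_{z'}=x(1-x)\{1-\chi(y-x)\}1\{x<z'\le y,\ R-L<\infty\}.$$
Consequently
$$\Lambda_nS_{z'}[\hat F]=\int E_{z'}\,d\mu-P_n(E_{z'}/\nabla\hat F).$$
The function $E_{z'}$ vanishes outside $J\times J$, where $J=\{t\in[0,1]:z-\eta\le\hat F(t)\le z+2\eta\}$. By Lemma 2, $J$ is an interval of length at most $C\eta$. So $\mu(J\times J)\le C\eta^2$ and, by (5.1), $P_n(J\times J)\le C\eta^3$. The average of $E_{z'}/\nabla\hat F$ over $z'$ is at most $1/\eta$. This proves (5.6).

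*Proof of (5.7).* Let $J,J'\subset[0,1]$ be intervals, one of length at most $C\eta$, whose union has diameter at most $r$. Then $P(J\times J')\le C\eta r^2$, and
$$\int_{J\times J'}|\nabla u|\,d\mu\le C|J'|\int_J|u|+C|J|\int_{J'}|u| .$$
By (5.1) and Lemma 2,
$$|\Lambda_n(J\times J')|\le C\eta^2(r+\eta).\tag{5.8}$$
In the same way, $\{-\infty\}\times J$ and $J\times\{\infty\}$ have $\Lambda_n$-measure $O(\eta^2)$ when $|J|\le C\eta$.

Call a set $\{t\in[0,1]:G(t)\ge a\}$, or one defined by any of the other three inequality signs, a *cut*. By Lemma 2 and (A1), replacing $(F,a)$ by $(\hat F,a')$ with $|a-a'|\le\eta$ changes a cut by an interval of length at most $C\eta$. If a rectangle is defined by a bounded number of cuts on $L$ and $R$, the cuts can be replaced one at a time. Each replacement adds or removes a thin rectangle of the kind just estimated.

Since $x=\int_0^11\{x\ge a\}\,da$, and likewise for $y$, the terms of $S_z$ not involving $k$ are signed mixtures of such rectangles with bounded total weight. They contribute $O(\eta^2)$ to (5.7).

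For the remaining term, use $x(1-x)=\int_0^1(1-2a)1\{x\ge a\}\,da$ and
$$k(y-x)1\{x<z\le y\}=\int_0^\infty\!\!\int_0^\infty k''(r_1+r_2)\,1\{z-r_1\le x<z\le y\le z+r_2\}\,dr_1\,dr_2,$$
where $k''(r)=2r^{-3}1\{r>\eta\}$. For fixed $a,r_1,r_2$ there are five cuts. Throughout their replacement, $L$ and $R$ stay in a common interval of length at most $C\{\min(r_1+r_2,1)+\eta\}$. By (5.8), the contribution to (5.7) is at most
$$C\eta^2\int_\eta^\infty r^{-2}\{\min(r,1)+\eta\}\,dr\le C\eta^2\ell=C\rho.\qquad\square$$

**PROOF OF THEOREM 3.2.** By (A2) and (A3), for small $h$ and for $x$ in a compact subset of $(0,1)$,
$$c\{1+m(x,x)\log(1/h)\}\le I_h(x)\le C\log(1/h).\tag{5.9}$$
The variance calculation is contained in the next lemma. Put $\omega_h(x)=W(x+2h)-W(x-2h)$.

**LEMMA 4.** *Let $\varphi(t)=\varphi_0((x-t)/h)$, where $\varphi_0\not\equiv0$ is Lipschitz and supported in $[-1,1]$. Uniformly for $h\in H_n$ and $x$ in a compact subset of $(0,1)$,*
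$$\operatorname{var}\theta_\varphi=\frac{h\int\varphi_0^2}{I_h(x)}\left\{1+O\Big(\frac1{\log(1/h)}+\omega_h(x)\Big)\right\}.$$

Set $e_h=\{\ell/(nh^3)\}^{1/2}$ and $\tau_h=e_h\ell^{-5/2}$. On $H_n$,
$$h^{-1}(\ell/n)^{1/2}+\rho h^{-2}\le2\tau_h,\qquad V(h)\ge ce_h^2/\ell^2 .\tag{5.10}$$
In particular, $\tau_h=o(V(h)^{1/2})$ and $e_h\tau_h=o(V(h))$ uniformly.

The functions ISE, $M$ and CV are Lipschitz on $H_n$ with constant $Cn$, and $M\ge c/n$. In this proof and in the proof of (4.1), it thus suffices to take bandwidths on a grid of mesh $n^{-3}$.

Theorem 3.1, Lemma 1 and Bernstein's inequality show that eventually
$$\left|\int\varphi u\right|\le C\{(\ell/n)^{1/2}\|\varphi\|_2+\rho\|\varphi\|_{BV}\}\tag{5.11}$$
for any polynomial number of functions $\varphi$ that are nonrandom or computed from an independent sample. The bound $\ell/(n\eta)\le\rho$ is used here.

Let $Y_h=f_{n,h}-K_h*f$ and $\varphi_{h,x}(t)=h^{-2}K'((x-t)/h)$. Integration by parts and (3.3) give, on the support of $w$,
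$$Y_h(x)=\int\varphi_{h,x}u=Z_h(x)+O(\tau_h),\qquad Z_h(x)=(P_n-P)\theta_{\varphi_{h,x}} .$$
Let $\|\cdot\|_w$ be the norm of $L^2(w)$. Since $\int\omega_hw=O(h)$, Lemma 4 and (5.9) give $E\|Z_h\|_w^2=\{1+o(1)\}V(h)$.

The following form of Talagrand's (1996) inequality is used; see also Klein and Rio (2005). Let $S$ be the norm of the mean of $n$ i.i.d. centered variables in a separable Hilbert space. Suppose that their norms are at most $U$, and that their variances in all unit directions are at most $\sigma^2$. Then for $y>0$,
$$\Pr\left[|S-ES|>C\{y(\sigma^2+U\,ES)/n\}^{1/2}+CUy/n\right]\le Ce^{-y}.$$

If $\|a\|_w=1$, the function $\varphi=\int a(x)w(x)\varphi_{h,x}\,dx$ satisfies
$$\|\varphi\|_2\le Ch^{-1},\qquad\|\varphi\|_\infty\le Ch^{-3/2},\qquad\|\varphi\|_{BV}\le Ch^{-2}.\tag{5.12}$$
By Lemma 1, the inequality applies to $S=\|Z_h\|_w$ with $\sigma^2=Ch^{-2}$ and $U=Ch^{-3/2}/\eta$. Note that $U\ell/n\le Ce_hn^{-1/6}$ and $ES\le CV(h)^{1/2}$.

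Integrating the tail bound gives $\operatorname{var}S=o(V(h))$, so $ES\sim V(h)^{1/2}$. Taking $y=5\ell$ and summing over the grid then gives, uniformly,
$$\|Y_h\|_w^2=\{1+o(1)\}V(h)\quad\text{a.s.}\tag{5.13}$$
Finally, (5.10)–(5.12) give $|\int Y_h\beta_hw|\le C\tau_hB(h)^{1/2}=o(M(h))$. Since $\mathrm{ISE}(h)=\|Y_h+\beta_h\|_w^2$, the theorem follows. □

**PROOF OF LEMMA 4.** Put $I=I_h(x)$, $m_0=m(x,x)$ and $\gamma=\mathcal A(\varphi/q)-I\varphi$. Then $\varphi=\mathcal G\gamma+I\mathcal G\varphi$. By the symmetry of $\mathcal G$,
$$\langle\varphi,\mathcal G\varphi\rangle=\frac{\|\varphi\|_2^2}I-\frac{\langle\varphi,\gamma\rangle}{I^2}+\frac{\langle\gamma,\mathcal G\gamma\rangle}{I^2}.\tag{5.14}$$

If $|t-x|>2h$, then $m(s,t)\le m_0+C|t-x|$ for $s$ in the support of $\varphi$. Hence $|\gamma(t)|\le Ch(m_0/|t-x|+1)$.

Now let $|t-x|\le2h$, and split the integrals defining $\mathcal A$ and $I$ according to $|s-x|$. The region $|s-x|\le3h$ contributes $O(m_0+h)$ to $\gamma(t)$, because $\varphi$ has Lipschitz constant $C/h$. Outside this region $\varphi(s)=0$ and $k(F(t)-F(s))=1/|F(t)-F(s)|$. For $3h<|s-x|\le r_0/2$,
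$$\left|\frac{m(s,t)}{|F(t)-F(s)|}-\frac{m(s,x)}{|F(x)-F(s)|}\right|\le\frac{Ch}{|s-x|}+\frac{Chm_0}{|s-x|^2}.$$
The remaining values of $s$, together with the terms in $g_0$ and $g_1$, contribute $O(h+\omega_h(x))$. So $|\gamma(t)|\le C\{m_0+h\log(1/h)+\omega_h(x)\}$.

The two bounds combine to give
$$\|\gamma\|_2\le C\{m_0+h^{1/2}+\omega_h(x)\}\|\varphi\|_2,$$
and the factor in braces is bounded. By Lemma 1 and (5.9), the last two terms of (5.14) are $O(1/\log(1/h)+\omega_h(x))$ relative to the first. Passing from $\langle\varphi,\mathcal G\varphi\rangle$ to the variance adds a relative error $O(\eta\ell/h)=O(\ell^{-11})$. □

**PROOF OF THEOREM 3.3.** Take $\varphi_0=K$ or $\varphi_0=K'$ in Lemma 4. The two centered estimators are then $h^{-1}\int\varphi u$ and $h^{-2}\int\varphi u$, respectively.

The standard deviation of $(P_n-P)\theta_\varphi$ is at least $c\{h/(n\ell)\}^{1/2}$, which dominates the remainder $C\rho$ in (3.3). Also $|\theta_\varphi|\le C/\eta=o((nh/\ell)^{1/2})$, so Lindeberg's condition holds. Since $\omega_h(x)\to0$, Lemma 4 gives the stated variances. □

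**PROOF OF THEOREM 4.1.** By hypothesis there is a smooth $\zeta$, with compact support in $\{w>0\}$, such that $\int f\zeta''\ne0$. As $h\to0$,
$$\int\beta_h\zeta=\int f\,(K_h*\zeta-\zeta)\sim\frac{h^2}2\int x^2K(x)\,dx\int f\zeta'' .$$
By the Cauchy–Schwarz inequality, for some small $h_0$,
$$B(h)\ge ch^4,\qquad0<h\le h_0.\tag{5.15}$$

Apply (3.3) to each half-sample. The average of the two linear terms is a mean over $2\lfloor n/2\rfloor$ independent observations. The proof of Theorem 3.2 therefore also gives, uniformly on $H_n$,
$$\|\bar f_h-f\|_w^2=\{1+o(1)\}M(h)\quad\text{a.s.}\tag{5.16}$$
Write $u_i=\hat F_i-F$ and $Y_{i,h}=\hat f_{i,h}-K_h*f$. Expanding the square,
$$\mathrm{CV}(h)+\int f^2w-\|\bar f_h-f\|_w^2=-\sum_{i\ne j}\int wY_{i,h}\,du_j-\sum_j\int w\,(K_h*f)\,du_j.\tag{5.17}$$
The two sums are handled by the following lemmas, in which bandwidths range over the grid.

**LEMMA 5.** *For $i\ne j$, $\int wY_{i,h}\,du_j=o(V(h))$ uniformly in $h$, a.s.*

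**LEMMA 6.** *For each $j$, $\int w\,(K_h*f-K_{h'}*f)\,du_j=o(M(h)+M(h'))$ uniformly in $h,h'$, a.s.*

With (5.16) and (5.17), these give, uniformly on $H_n\times H_n$,
$$\mathrm{CV}(h)-\mathrm{CV}(h')=M(h)-M(h')+o(M(h)+M(h'))\quad\text{a.s.}$$
Take $h=\hat h$ and let $h'$ minimize $M$. Then $M(\hat h)/\inf_{H_n}M\to1$, and Theorem 3.2 gives (4.1).

Now let $f$ be Hölder continuous of order $\alpha>0$. The choice $h=n^{-1/4}$ shows that $\inf_{H_n}\mathrm{ISE}$ is eventually bounded by a negative power of $n$. It suffices to show that eventually $\mathrm{ISE}(h)\ge c\ell^{-50}$ on $(0,h_0]\setminus H_n$.

For $\ell^{-5}\le h\le h_0$, this follows from (5.15) and the bound $\|Y_h\|_w\le C\eta/h$ supplied by (3.2).

For $h\le n^{-1/3}\ell^{14}$, put $h_1=n^{-1/3}\ell^{16}$, and choose a weight $w_0$ as in Section 2 with compact support in $\{w>0\}$. The derivative bound (5.18) below also holds for the full sample. On the support of $w_0$ it gives
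$$K_{h_1}*(f_{n,h}-f)=K_h*Y_{h_1}+K_{h_1}*\beta_h=Y_{h_1}+O(e_{h_1}\ell^{-2}+h^\alpha).$$
The $w_0$-norm of the left side is at most $C\,\mathrm{ISE}(h)^{1/2}$. By (5.10) and (5.13), applied with $w_0$, that of the right side is at least $ce_{h_1}/\ell\ge c\ell^{-25}$. □

**PROOF OF LEMMA 5.** Apply (5.11) to $\varphi(t)=h^{-2-r}K^{(r+1)}((x-t)/h)$, with $x$ on a grid of mesh $n^{-3}$. Since $K''$ is Lipschitz, it follows that eventually, on any fixed compact subset of $(0,1)$,
$$|Y_{i,h}^{(r)}(x)|\le Ce_hh^{-r},\qquad r=0,1,2.\tag{5.18}$$
Hence $\varphi=(wY_{i,h})'$ satisfies $\|\varphi\|_2\le Ce_h/h$ and $\|\varphi\|_{BV}\le Ce_h/h^2$. This function is independent of the $j$th half-sample. Integration by parts, (5.11) and (5.10) give
$$\left|\int wY_{i,h}\,du_j\right|\le Ce_h\tau_h=o(V(h)).\qquad\square$$

**PROOF OF LEMMA 6.** As in Goldenshluger and Lepski (2011), the comparison of two bandwidths uses the commutativity of convolution:
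$$K_h*f-K_{h'}*f=K_{h'}*\beta_h-K_h*\beta_{h'} .$$
By symmetry it suffices to treat $\psi=w\,(K_h*\beta_{h'})$.

Since $w$ is nonnegative and $C^2$ with compact support, $|w'|\le Cw^{1/2}$, and so $w^{1/2}$ is Lipschitz. For $|x-y|\le h$ this gives
$$|w^{(r)}(x)|\le Ch^{-r}\{w(y)^{1/2}+h^2\},\qquad r=0,1,2 .$$
The function $\beta_{h'}$ is uniformly bounded near the support of $w$. Differentiate $\psi$, placing the derivatives on $w$ and $K_h$, and apply Young's inequality. The result is
$$\|\psi^{(r)}\|_2\le Ch^{-r}\{B(h')^{1/2}+h^2\},\qquad r=1,2 .$$
Integration by parts, (5.11) with $\varphi=\psi'$, (5.10) and (5.15) now give
$$\left|\int\psi\,du_j\right|\le C\tau_h\{B(h')^{1/2}+B(h)^{1/2}\}=o(M(h)+M(h')).\qquad\square$$
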